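# The k-Product Uncapacitated Facility Location Problem with Penalties and Product-Independent Opening Costs: The Approximation Threshold Tends to 1 + 2/e

Claude

*Autonomous unpublished manuscript*

**Abstract**
In the metric $k$-product uncapacitated facility location problem with penalties, an open facility supplies one of $k$ products, and a client either receives all $k$ products or is rejected at a penalty. The published ratio for this problem is $2k+1$. We determine how the best possible ratio behaves as $k$ grows, assuming that the opening cost depends on the site but not on the product. For all sufficiently large $k$, we give a randomized algorithm with expected ratio $1+2/e+O((\log k)^{-1/4})$, whose expected running time is polynomial also in $k$. Conversely, for every $\delta>0$ and every sufficiently large fixed $k$, the ratio $1+2/e-\delta$ is NP-hard to achieve, even without opening costs or penalties. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the threshold for product-independent opening costs tends to $1+2/e\approx1.736$. The algorithm builds on a recent rounding inequality for a single product and constructs $k$ disjoint sets of facilities with asymptotically no further loss.

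**Keywords** $k$-product · Facility location · Penalty · LP-rounding · Approximation threshold

**Mathematics Subject Classification** 90B80 · 68W25 · 68Q17

## 1 Introduction

The metric uncapacitated facility location problem asks for the best balance between the cost of opening facilities and the distances that clients must travel. Shmoys et al. [1] obtained the first constant ratio. A long sequence of improvements led to the ratio 1.488 of Li [2], against the lower bound 1.463 of Guha and Khuller [3]. This gap was closed recently. Byrka et al. [4] introduced an iterative randomized rounding, OpenAI [5] refined it to a $(1+2/e+\varepsilon)$-approximation for $k$-median, and Hajiaghayi et al. [6] used the inequality behind that result to attain the Guha–Khuller bound.

Less is known when clients need several products. Multi-product models go back at least to Klincewicz et al. [7]. In the $k$-product problem, every client needs $k$ products and a site can supply only one, so the products compete for sites. Huang and Li [8] proved the ratio $2k+1$, and $2k-1$ when opening is free. Penalties for unserved clients were studied by Charikar et al. [9]. Yang and Luo [10] combined the two models into the $k$-product uncapacitated facility location problem with penalties ($k$-PUFLPWP). They gave a $(2k+1)$-approximation, polynomial for fixed $k$, and asked whether the dependence of the ratio on $k$ is necessary.

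Without penalties, the problem is a special case of data placement. It therefore inherits the ratios 10 of Baev et al. [11], 8 of Swamy [12] and $1+2e\approx6.44$ of Etesami [13]. For identical demands and no opening costs, Etesami [14] gave a greedy 3-approximation. To our knowledge, no smaller constant has been published for large $k$, even in that case.

We find the limit of the best ratio as $k\to\infty$ when opening costs are *product-independent*. This class allows arbitrary site costs and penalties, and it contains the zero-cost problems of [8, 14]. We prove an upper bound of $1+2/e+O((\log k)^{-1/4})$ by a randomized algorithm (Theorem 2), and NP-hardness of $1+2/e-\delta$ for all large $k$ (Theorem 3). The lower bound also applies to arbitrary product-dependent costs. The upper bound is not claimed for such costs, and it gives no improvement for small $k$.

The single-product rounding of [5, 6] cannot simply be run $k$ times, because the resulting sets would overlap. We run it on the unused sites, one product at a time, and show that the supply in each ball is consumed at nearly the right rate. The remaining error is small only for clients whose $k$ distances are comparable. A client with $k-1$ sites next to it and one far away may be badly hurt by a single repeated product. We handle such clients by reassigning the products in dense clusters, so that the products a cluster lacks are those available just outside it.

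We use known tools for several steps: random rejection thresholds [15], filtering [16], and dependent rounding on nested sets [17, 18]. Clients with a small distant part of their assignment also receive separate treatment in [4, 5]. The lower bound combines Feige's covering construction [19] with the symmetry of 3-colorings exploited by Feige et al. [20].

Section 2 formulates the problem. Section 3 presents and analyzes the algorithm, Sect. 4 proves the lower bound, and Sect. 5 concludes.

## 2 The Formulation for the k-PUFLPWP

We are given a set $I$ of sites, a set $J$ of clients and a set $[k]=\{1,\dots,k\}$ of products. We assume:

(a) the service costs $c(\cdot,\cdot)$ on $I\cup J$ are non-negative and symmetric, and satisfy the triangle inequality;

(b) opening site $i$ costs $f_i\ge0$, whichever product it supplies;

(c) rejecting client $j$ costs $e_j\ge0$.

A solution opens a set $W\subseteq I$, chooses a map $\chi:W\to[k]$, and rejects some clients. We call $\chi$ a *coloring* and the products *colors*. The distance to an empty set is $\infty$. For a truncation level $T\in[0,\infty]$, put

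$$\mathrm{cost}_\chi(j,T)=\sum_{l=1}^k\min\{T,\ c(j,\chi^{-1}(l))\}.$$

An accepted client pays $\mathrm{cost}_\chi(j,\infty)$. We minimize the sum of the opening, service and penalty costs.

An accepted client uses $k$ distinct open sites, so the following program is a relaxation. Its optimal value is denoted by $Z_{\rm LP}$.

$$\text{(P)}\qquad\min\ \sum_{i}f_iy_i+\sum_{i,j}c(j,i)x_{ij}+\sum_je_jz_j$$

$$\text{s.t.}\quad\sum_ix_{ij}=k(1-z_j),\qquad0\le x_{ij}\le y_i,\qquad x_{ij}\le1-z_j,\qquad y_i,z_j\in[0,1].$$

Let $B(j,r)$ be the set of sites at distance at most $r$ from $j$. We write $w(S)=\sum_{i\in S}w_i$ and identify a set with its indicator vector. For $w\in[0,1]^I$ with $w(I)\ge k$, define

$$D_w(j,r)=\bigl(k-w(B(j,r))\bigr)^+,\qquad L_w(j)=\int_0^\infty D_w(j,r)\,dr,\qquad R_w(j)=\min\{r\ge0:D_w(j,r)=0\}.$$

Here $L_w(j)$ is the least cost of assigning $k$ units to $j$ with at most $w_i$ units from each site $i$. The function $R_w$ is 1-Lipschitz, and

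$$rD_w(j,r)\le L_w(j)\le kR_w(j).\tag{1}$$

Also, $L_w(j)=0$ if and only if $R_w(j)=0$. Throughout, $\beta=1+2/e$, and the constants in $O(\cdot)$ are absolute.

## 3 Approximation Algorithm for the k-PUFLPWP

We first state the single-product inequality that we need. For $v,m\in[0,1]$, let

$$A(v)=1+2\int_0^1(1-e^{-tv})\,dt,\qquad a(v,m)=A(v)+A'(v)(m-v).$$

The function $A$ is smooth, increasing and concave, with $A(0)=1$ and $A(1)=\beta$. Hence $a(v,m)$ is at least 1 and increases with $m$, and $a(1,m)\le\beta$.

For a client $j$, values $p_i\ge0$, a set $F$ with $p(F)\le1$, and a number $b\ge0$, put

$$m=p(F),\qquad V=\sum_{i\in F}p_ic(j,i),\qquad\phi_v(F,p,b)=a(v,m)V+(1-m)b.$$

**Lemma 1** ([6, Sect. 3.2, Eq. (23) and Corollary 3.6], based on [5, Theorem 4.1]) *Let $U$ be a set of facilities in a metric space, let $p\in(0,1]^U$ with $p(U)\ge1$, and let $v\in[0,1]$ and $\tau>0$, all data being rational. One can compute in polynomial time numbers $q_{hi}\in[0,1]$ with $q_{ii}=1$ and $\sum_hp_hq_{hi}=1$ for all $i\in U$, such that the following holds for every client $j$, every $b\ge0$ and every $F\subseteq U$ with $p(F)\le1$. Put*

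$$p^h_i=p_i(1-q_{hi}),\qquad\phi^h=\min_{F'\subseteq F}\phi_v\bigl(F',p^h,\min\{b,c(j,h)\}\bigr).$$

*Then*

$$\sum_{h\in U}p_h\bigl(\phi^h-\phi_v(F,p,b)\bigr)\le\bigl(vA''(v)(m-v)+2\tau\bigr)V.$$

In [6] the minimum is taken only over prefixes of $F$, which gives a stronger statement.

The next procedure is a version of the process in [4–6] with a fixed number of iterations. Put $\tau=(k(|I|+1))^{-2}$, and let $\Delta$ be $k$ times the diameter of $I\cup J$.

**Procedure S$(U,n)$**, for $U\subseteq I$ and $n\in[k]$.
Set $S=\varnothing$ and $p_i=1/n$ for $i\in U$. For $t=1,\dots,\tau^{-3/2}$, do the following, and then return $S$.

1. Take the sites with $p_i>0$, together with a fresh dummy site of value 1 at distance $\Delta$ from all other points. Apply Lemma 1 to them with $v=v_t=(1-\tau)^t$.
2. Choose at most one of these sites, taking $h$ with probability $\tau p_h$. If $h$ is chosen, replace $p$ by $p^h$, and add $h$ to $S$ unless it is the dummy.
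3. Discard the dummy and round each $p_i$ down to a multiple of $\tau^4/n$.

Let $M=\lceil(\log_2k)^{1/4}\rceil$ and $\varepsilon=1/M$. From now on, $k$ is large enough that $M\ge16$ and $k^{1/8}\ge M^5$.

**Algorithm A**

**Step 1 (Rejection).** Let $(x,y,z)$ be optimal for (P). Draw $\theta$ uniformly from $[0,7/12]$ and reject the clients with $z_j>\theta$. If no client remains, open nothing and stop. Otherwise lower $\theta$ to the largest $z_j$ of an accepted client, and set $u_i=\min\{1,y_i/(1-\theta)\}$. Below, "client" means accepted client.

**Step 2 (Opening).** Set $w_i=\min\{1,8u_i/7\}$, $C(j)=L_w(j)/k$ and $R(j)=R_w(j)$.

Scan the clients by non-decreasing $C(j)$. If an existing *anchor* $s$ has $c(j,s)\le MC(j)$, set $s(j)=s$. Otherwise make $j$ an anchor and set $s(j)=j$. Let $\ell_s$ be the distance from anchor $s$ to the nearest other anchor, or $\infty$ if there is none. The *cell* of $s$ is $\{i\in I:c(s,i)<\ell_s/2\}$. The cells are disjoint.

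Round $w$ independently in each cell, scanning its sites by distance from $s$. Whenever two scanned sites have fractional values, shift value randomly between them until one is integral, preserving their sum and both expectations. Round all remaining fractional values, inside or outside cells, independently and without bias. Open the set $W$ of sites with value 1.

**Step 3 (Coloring).** For $n=k,k-1,\dots,1$, let $U_n$ be the set of uncolored sites of $W$, and give color $n$ to the output of S$(U_n,n)$. Give any leftover sites independent uniform colors. Call the result $\chi$.

**Step 4 (Recoloring the cores).** Draw $K$ uniformly from the powers of two in $[k^{1/8},k^{1/4}]$. An anchor $s$ with $R(s)>KC(s)/2$ is a *core anchor*, and its *core* is $Z_s=W\cap B(s,\varepsilon R(s))$. For each core anchor, define:

- $h_s=k-|Z_s|$;
- $N_s$, the $h_s$ sites of $W\setminus Z_s$ nearest to $s$;
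- $G_s$, the set of colors of those sites of $N_s$ that lie in no core;
- $\nu(s)$, the nearest other core anchor.

Choose sets $E_s\subseteq[k]\setminus G_s$ of size $h_s-|G_s|$ such that

$$E_s\cap(G_{\nu(s)}\cup E_{\nu(s)})=\varnothing.\tag{2}$$

Condition (2) is omitted if there is only one core. Recolor each $Z_s$ bijectively with the colors outside $G_s\cup E_s$, changing as few sites as possible. Call the result $\chi'$.

**Step 5 (Completion).** Scan the clients by non-decreasing $R_W(j)$. Make $j$ a *center* unless an existing center lies within $4MR_W(j)$ of it. For a center $o$, let $F_o$ consist of its $k$ nearest sites in $W$. Call a color *absent at $o$* if it does not occur in $B(o,3MR_W(o))$ under $\chi'$.

Protect one site of each color that occurs in $F_o$, and give the absent colors to distinct unprotected sites of $F_o$. This is possible because $|F_o|=k$. Output $W$ and the resulting coloring $\chi''$.

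We analyze Steps 2–5 for an arbitrary fixed $u\in[0,1]^I$ with $u(I)\ge k$. Note that $L_w\le L_u$. The choice of anchors gives

$$c(j,s(j))\le MC(j),\qquad C(s(j))\le C(j),\qquad c(s,s')>M\max\{C(s),C(s')\}\tag{3}$$

for every client $j$ and all distinct anchors $s,s'$.

**Lemma 2** *Step 2 has the following properties.*

(a) *$\Pr[i\in W]=w_i$, and $\Pr[i,i'\in W]\le w_iw_{i'}$ for $i\ne i'$. For an anchor $s$ and $r<\ell_s/2$, the number $|W\cap B(s,r)|$ is the floor or the ceiling of $w(B(s,r))$.*

(b) *$\mathbb E D_W(j,r)\le D_w(j,r)+\sqrt k$ for all $j$ and $r$.*

(c) *In every outcome, $|W|\ge k$, every anchor satisfies $\max\{R(s),R_W(s)\}\le(1+4\varepsilon)\ell_s$, and every client satisfies $R_W(j)\le5MR(j)$.*

*Proof* (a) These are the standard properties of dependent rounding [17]. Each shift preserves expectations and does not increase the expected product of two distinct coordinates. Just after a prefix of a cell is scanned, it has its original sum and at most one fractional coordinate. Integral coordinates never change.

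(b) Let $X=|W\cap B(j,r)|$ have mean $\mu$. By (a), its variance is at most $\mu$, so $\mathbb E(\mu-X)^+\le\sqrt\mu$. This proves the claim if $\mu\le k$. If $\mu>k$, use $(k-X)^+\le(k/\mu)(\mu-X)^+$.

(c) By (1) and (3), the ball $B(s,4C(s))$ has $w$-mass at least $3k/4$ and lies in the cell of $s$. By (a), it contains at least $k/2$ open sites. If $\ell_s<\infty$, this ball and the corresponding ball of the nearest other anchor are disjoint subsets of $B(s,(1+4\varepsilon)\ell_s)$. This gives the bound for anchors.

If $R(s)<\ell_s/2$, then $R_W(s)\le R(s)$ by (a). Otherwise $R_W(s)\le(1+4\varepsilon)\ell_s\le3R(s)$. In both cases $|W|\ge k$. Finally, the Lipschitz property and (3) give $R_W(j)\le3R(j)+4MC(j)\le5MR(j)$. □

Given $K$, call a client $j$ *deep* if $R(j)>KC(j)$, and *flat* otherwise. Let $j$ be deep and $s=s(j)$. By (3), $c(j,s)\le(M/K)R(j)\le\varepsilon^4R(j)$. Consequently,

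$$R(s)\ge R(j)/2,\qquad s\text{ is a core anchor},\qquad c(j,s)\le\varepsilon^2R(s)\le\varepsilon\ell_s.\tag{4}$$

Deep clients will lose a constant factor only in the opening, and flat clients only in the coloring.

**Lemma 3** *Given $K$, every deep client $j$ satisfies $\mathbb EL_W(j)\le(1.7+O(\varepsilon))L_u(j)$.*

*Proof* Let $s=s(j)$ and $\ell=\ell_s$, and let $Q$ be the cell of $s$. Put $h=(k-w(Q))^+$ and $h^0=(k-u(Q))^+\ge h$. We claim that

$$\mathbb ED_W(s,r)\le D_w(s,r)+0.7\,h^0\cdot\mathbf 1[\ell/2\le r<(1+4\varepsilon)\ell].\tag{5}$$

By Lemma 2(a) and (c), only the case where $r$ lies in the indicated interval and $h>0$ needs proof.

Let $X=k-|W\cap Q|$. It has mean $h$ and takes values in $\{\lfloor h\rfloor,\lceil h\rceil\}$. Let $Y$ count the open sites of $B(s,r)\setminus Q$. If its mean $\mu$ exceeds $h$, redefine $Y$ by counting each of these sites independently with probability $h/\mu$. Then $X$ and $Y$ are independent, $\mathbb EY\le h$, and $\mathbb EY(Y-1)\le(\mathbb EY)^2$. Moreover,

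$$\mathbb ED_W(s,r)\le\mathbb E(X-Y)^+=D_w(s,r)+\mathbb E(Y-X)^+.$$

If $h\ge1$, then since $\mathbb E(Y-X)\le0$,

$$\mathbb E(Y-X)^+\le\tfrac12\sqrt{\operatorname{Var}(Y-X)}\le\tfrac12\sqrt{h+1/4}\le0.7h.$$

If $h<1$, then $X\in\{0,1\}$. Using $(Y-1)^+\le Y(Y-1)/2$, we get

$$\mathbb E(Y-X)^+\le(1-h)h+h^3/2\le h-h^2/2\le0.7\,(1+7h)/8.$$

The last inequality holds because $h^2/2-0.3875h+0.0875$ has negative discriminant. Let $n_1\le k-1$ be the number of sites of $Q$ with $w_i=1$. All other sites of $Q$ have $u_i=7w_i/8$, so

$$h^0\ge(k-n_1)-\tfrac78(k-n_1-h)\ge(1+7h)/8.$$

This proves (5).

Now let $d=c(j,s)\le MC(j)$ and $t=2d+k^{1/4}C(j)$. For $r<t$, apply Lemma 2(b). For $r\ge t$, use $D_W(j,r)\le D_W(s,r-d)$, then (5), and then $D_w(s,r-d)\le D_w(j,r-2d)$. Integration gives

$$\mathbb EL_W(j)\le L_w(j)+t\sqrt k+2d\,D_w(j,t-2d)+0.7h^0(1/2+4\varepsilon)\ell,$$

where the last term is omitted if $\ell=\infty$. By (1), the two middle terms are $O(Mk^{-1/4})L_w(j)=O(\varepsilon)L_w(j)$. For $r<\ell/2-d$ we have $B(j,r)\subseteq Q$. Hence (4) gives $L_u(j)\ge h^0(1/2-\varepsilon)\ell$, so the last term is at most $(0.7+O(\varepsilon))L_u(j)$. □

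**Lemma 4** *The output $S$ of Procedure S$(U,n)$ satisfies*

$$\frac{1-2\tau}{n}\le\Pr[i\in S]\le\frac1n,\qquad\Pr[i,i'\in S]\le\frac2{n^2}$$

*for distinct $i,i'\in U$. For every client $j$ and $0\le T\le\Delta$,*

$$\mathbb E\min\{T,c(j,S)\}\le\beta\int_0^T\Bigl(1-\frac{|U\cap B(j,r)|}{n}\Bigr)^+dr+O(T/k).$$

*Proof* In one iteration, site $i$ is chosen with probability $\tau p_i$, and a chosen site gets value zero. Before rounding down, the expected new value of $i$ is $(1-\tau)p_i$. So, from any state, the probability that $i$ is chosen later is at most its current value. For the lower bound, let $N=\tau^{-3/2}$. Then $(1-\tau)^N\le\tau$, and

$$\Pr[i\in S]\ge\sum_{t=0}^{N-1}\frac{\tau}{n}\bigl((1-\tau)^t-t\tau^4\bigr)\ge\frac{1-2\tau}{n}.$$

Values never increase, so after $t$ iterations $\mathbb E[p_ip_{i'}]\le(1-\tau)^t/n^2$. The probability that one of the two sites is chosen next and the other later is at most $2\tau\,\mathbb E[p_ip_{i'}]$. Summing over $t$ gives $2/n^2$.

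For the distance bound, let $F$ initially consist of the $n$ sites of $U\cap B(j,T)$ nearest to $j$, or all of them if there are fewer. Let $b=T$. When a site is chosen, update $b$ and pass to a minimizing subset $F'$ as in Lemma 1. Sites of value zero are dropped from $F$. Since $T\le\Delta$, we always have $b=\min\{T,c(j,S)\}$. We also have $V\le T$.

Let $\Phi_t$ be the value of $\phi_{v_t}(F,p,b)$ after iteration $t$, where $v_0=1$. Initially, $V+(1-m)T$ equals the integral in the statement, so $\Phi_0$ is at most $\beta$ times that integral. Iteration $t$ changes the potential in three stages:

- Replacing $v_{t-1}$ by $v_t$ changes it by $-\tau v_tA''(v_t)(m-v_t)V+O(\tau^2)T$, since $\partial a/\partial v=A''(v)(m-v)$.
- By Lemma 1, the random choice adds at most $\tau v_tA''(v_t)(m-v_t)V+2\tau^2T$ in expectation.
- Rounding down adds at most $|I|\tau^4T\le\tau^2T$.

The first-order terms cancel, so $\mathbb E\Phi_N\le\Phi_0+O(\sqrt\tau)T$. At the end, $b\le\Phi_N+mT$ and $\mathbb Em\le(1-\tau)^N\le\tau$. As $\sqrt\tau\le1/k$, the bound follows. □

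**Lemma 5** *Given $W$, the coloring of Step 3 satisfies $\Pr[\chi(i)=\chi(i')]=O(1/k)$ for distinct $i,i'\in W$. For every client $j$ and $0\le T\le\Delta$,*

$$\mathbb E\,\mathrm{cost}_\chi(j,T)\le\beta\int_0^TD_W(j,r)\,dr+O(\sqrt k)\,T.$$

*Proof* By Lemma 4, $\Pr[i\in U_n]\ge\prod_{t=n+1}^k(1-1/t)=n/k$. For $t\ge2$, two uncolored sites both survive the round of color $t$ with probability at most

$$1-\frac{2(1-2\tau)}t+\frac2{t^2}\le\Bigl(1-\frac1t\Bigr)^2\Bigl(1+\frac2{(t-1)^2}\Bigr).$$

Therefore

$$\Pr[i,i'\in U_n]\le(n/k)^2e^{4/n}.\tag{6}$$

The two sites are thus colored in the same round with probability at most $\sum_n(2/n^2)(n/k)^2e^4=O(1/k)$. The random leftover colors add at most $1/k$.

Fix $r$. Choose a set $H\subseteq W\cap B(j,r)$ of size $k-D_W(j,r)$. Let $X=|H\cap U_n|$ and $\mu=|H|n/k\le n$. Then $\mathbb EX\ge\mu$, and $\mathbb EX(X-1)\le\mu^2e^{4/n}$ by (6). If $\mu\ge1/2$, then

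$$\mathbb E(X-\mu)^2=\mathbb EX(X-1)-(2\mu-1)\mathbb EX+\mu^2\le\mu^2(e^{4/n}-1)+\mu=O(n).$$

So $\mathbb E(\mu-X)^+=O(\sqrt n)$, and this is also true if $\mu<1/2$. It follows that

$$\mathbb E\Bigl(1-\frac{|U_n\cap B(j,r)|}{n}\Bigr)^+\le\frac{D_W(j,r)}k+O(n^{-1/2}).$$

Insert this into Lemma 4 and sum over $n=1,\dots,k$. □

Averaging over $W$ with Lemma 2(b) gives

$$\mathbb E\,\mathrm{cost}_\chi(j,T)\le\beta L_w(j)+O(\sqrt k)\,T\qquad(0\le T\le\Delta).\tag{7}$$

We truncate client $j$ at $T_j=35M^2R(j)$, which is at most $\Delta$.

**Lemma 6** *Step 4 can be carried out in polynomial time, and every client $j$ satisfies*

$$\mathbb E\,\mathrm{cost}_{\chi'}(j,T_j)\le(\beta+O(\varepsilon))L_u(j).$$

*Proof* We condition on $K$ until the last paragraph. Steps 2 and 3 are independent of $K$.

*Feasibility.* By Lemma 2(c), the radius of a core satisfies

$$\varepsilon R(s)\le2\varepsilon\ell_s\le2\varepsilon\,c(s,s')\quad\text{for every other anchor }s'.\tag{8}$$

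So each core lies in its cell, and the cores are disjoint. By (1), $0<D_w(s,\varepsilon R(s))\le2k/(\varepsilon K)$. Lemma 2(a) then gives

$$0\le h_s\le3k/(\varepsilon K)\le3\varepsilon^4k.\tag{9}$$

In the graph with edges $\{s,\nu(s)\}$, no subgraph has more edges than vertices. We can therefore split the core anchors greedily into three independent sets. Give these sets disjoint palettes of $\lfloor k/3\rfloor$ colors. By (9), we can choose $E_s$ from the palette of $s$ while avoiding $G_s\cup G_{\nu(s)}$. This ensures (2).

Let $m_s=k-|\chi(Z_s)|\ge h_s$. One site can be left unchanged for each color in $\chi(Z_s)\setminus(G_s\cup E_s)$. Hence at most $|Z_s|-|\chi(Z_s)|+h_s=m_s$ sites of $Z_s$ are recolored. Since $m_s\varepsilon R(s)\le\mathrm{cost}_\chi(s,\varepsilon R(s))$, inequality (7) gives

$$\mathbb Em_s\le\frac{\beta kC(s)}{\varepsilon R(s)}+O(\sqrt k)=O\Bigl(\frac k{\varepsilon K}\Bigr).\tag{10}$$

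*Flat clients.* If $C(j)=0$, then $T_j=0$ and there is nothing to prove, so assume $C(j)>0$. Suppose that a core exists, and let $s$ be the core anchor nearest to $j$. Consider a color $l$ whose nearest site $i$ under $\chi$ is recolored. For at most $m_s$ colors, $i$ lies in $Z_s$.

Otherwise $i\in Z_{s'}$ for some $s'\ne s$, and $c(s,s')\le2c(j,s')$. By (8), $c(j,i)\ge(1-4\varepsilon)c(j,s')$, while all of $Z_s$ lies within $(1+4\varepsilon)c(j,s')$ of $j$. So the distance to color $l$ grows by a factor of at most $1+O(\varepsilon)$, unless $l$ is one of the $h_s\le m_s$ colors that $Z_s$ lacks under $\chi'$. Therefore

$$\mathrm{cost}_{\chi'}(j,T_j)\le(1+O(\varepsilon))\,\mathrm{cost}_\chi(j,T_j)+2m_sT_j.$$

By (7) and (10),

$$\mathbb E\,\mathrm{cost}_{\chi'}(j,T_j)\le\Bigl(\beta+O(\varepsilon)+O(M^3)\frac{R(j)}{KC(j)}\Bigr)L_w(j).\tag{11}$$

If no core exists, then $\chi'=\chi$ and (11) follows from (7) alone.

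*Deep clients.* Condition also on $W$. Let $s=s(j)$ and $\rho=\varepsilon R(s)$. By (4), $s$ is a core anchor and $c(j,s)\le\varepsilon\rho$. Thus

$$(1-\varepsilon)c(s,i)\le c(j,i)\le(1+\varepsilon)c(s,i)\qquad(i\in W\setminus Z_s).\tag{12}$$

We charge the $k$ colors to the $k$ sites of $Z_s\cup N_s$.

- A color outside $G_s\cup E_s$ is supplied by its own site in $Z_s$.
- A color in $G_s$ is supplied by a site of $N_s$ outside all cores, whose color has not changed.
- Pair each site $i\in N_s$ that lies in another core with a distinct color of $E_s$. By (2), this color occurs in $Z_{\nu(s)}$. By (8), it is within $(1+2\varepsilon)c(s,\nu(s))$ of $s$, whereas $c(s,i)\ge(1-2\varepsilon)c(s,\nu(s))$. By (12), it costs $j$ at most $(1+O(\varepsilon))c(j,i)$.
- The number $X$ of remaining colors is at most the number of pairs in $N_s$ with equal colors under $\chi$. Each costs at most $T_j$.

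This gives

$$\mathrm{cost}_{\chi'}(j,T_j)\le(1+O(\varepsilon))\sum_{i\in Z_s\cup N_s}c(j,i)+XT_j.$$

Let $F$ be the set of $k$ open sites nearest to $j$. Pair the sites $i\in(Z_s\cup N_s)\setminus F$ with the sites $i'\in F\setminus(Z_s\cup N_s)$. In each pair, $c(s,i)\le c(s,i')$ and $c(s,i')>\rho$. Hence $c(j,i)\le(1+\varepsilon)c(s,i')\le(1+O(\varepsilon))c(j,i')$. The sum above is therefore at most $(1+O(\varepsilon))L_W(j)$.

At least $h_s$ sites of $F$ lie outside $Z_s$, so $L_W(j)\ge h_s\rho/2$. By Lemma 5 and (9), $\mathbb EX=O(h_s^2/k)=O(h_sM/K)$. By (4), $T_j=O(M^3\rho)$. Thus $T_j\,\mathbb EX=O(M^4/K)L_W(j)=O(\varepsilon)L_W(j)$. Averaging over $W$ with Lemma 3 yields

$$\mathbb E\,\mathrm{cost}_{\chi'}(j,T_j)\le(1.7+O(\varepsilon))L_u(j).\tag{13}$$

*Averaging over $K$.* There are $\Theta(\log k)=\Theta(M^4)$ possible values of $K$. Over the powers of two for which $j$ is flat, the numbers $R(j)/(KC(j))$ sum to at most 2. The last term of (11) therefore contributes $O(\varepsilon)L_w(j)$ on average. Since $1.7<\beta$, inequalities (11) and (13) prove the lemma. □

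The next lemma removes the truncation.

**Lemma 7** *In every outcome, every client $j$ satisfies*

$$\mathrm{cost}_{\chi''}(j,\infty)\le\Bigl(1+\frac2{M-1}\Bigr)\mathrm{cost}_{\chi'}(j,T_j).$$

*Proof* Write $r_j=R_W(j)$. Distinct centers satisfy $c(o,o')>4M\max\{r_o,r_{o'}\}$, so $F_{o'}$ is disjoint from $B(o,3Mr_o)$. After Step 5, this ball therefore contains every color.

Client $j$ has a center $o_j$ with $c(j,o_j)\le4Mr_j$ and $r_{o_j}\le r_j$. So every color is within $T=7Mr_j$ of $j$ under $\chi''$. By Lemma 2(c), $T\le T_j$. It suffices to compare the two costs truncated at $T$.

Call a center $o$ *near* if $c(j,o)\le Mr_o$. At most one center is near. Suppose that the site of some color nearest to $j$ is recolored in $F_o$. A protected site of that color lies within $2r_o$ of it. If $o$ is not near, the old distance exceeds $(M-1)r_o$, so it grows by a factor of at most $1+2/(M-1)$.

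Suppose that $o$ is near and that $n$ colors are absent at $o$. The recoloring in $F_o$ increases the costs of the other colors by at most $2r_on$ in total. If $o=o_j$, then $r_j\ge r_o$. Otherwise $4Mr_o<c(o,o_j)\le Mr_o+4Mr_j$. In both cases $T\ge2Mr_o$. Each absent color therefore had truncated cost at least $2Mr_o$, and it now costs at most $(M+1)r_o$. The total saving is at least $(M-1)r_on$, which covers the increase. □

Lemmas 2(a), 6 and 7 give the following rounding theorem.

**Theorem 1** *Let $k$ be sufficiently large, and let $u\in[0,1]^I$ be rational with $u(I)\ge k$. Steps 2–5 open each site $i$ with probability at most $8u_i/7$, assign one product to each open site, and guarantee for every client $j$ that*

$$\mathbb E\,\mathrm{cost}_{\chi''}(j,\infty)\le\bigl(1+2/e+O((\log k)^{-1/4})\bigr)L_u(j).$$

For $u\equiv1$, the quantity $L_u(j)$ is the sum of the distances from $j$ to its $k$ nearest sites. No coloring serves $j$ for less. Because the guarantee holds for each client separately, it also covers clients with different weights, as in [14].

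**Theorem 2** *For product-independent opening costs and all sufficiently large $k$, Algorithm A returns a feasible solution of the $k$-PUFLPWP with expected cost at most*

$$\bigl(1+2/e+O((\log k)^{-1/4})\bigr)Z_{\rm LP}.$$

*Its expected running time is polynomial in the input size and $k$.*

*Proof* For an accepted client $j$, the numbers $x_{ij}/(1-z_j)$ sum to $k$ and are at most $u_i$. So $u(I)\ge k$, and

$$L_u(j)\le\frac1{1-z_j}\sum_ic(j,i)x_{ij}.$$

Client $j$ is accepted with probability $(1-12z_j/7)^+\le1-z_j$. By Theorem 1, its expected service cost is at most $(\beta+O(\varepsilon))\sum_ic(j,i)x_{ij}$. Its expected penalty is at most $\frac{12}7e_jz_j\le\beta e_jz_j$. Site $i$ is opened with probability at most

$$\frac87\cdot\frac{12}7\int_0^{7/12}\frac{y_i\,d\theta}{1-\theta}=\frac{96}{49}\ln\Bigl(\frac{12}5\Bigr)y_i\le1.72\,y_i\le\beta y_i.$$

Adding the three costs proves the bound. By Lemma 7, every accepted client receives all products in every outcome.

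Program (P) has polynomial size. Procedure S runs for polynomially many iterations, and its rounding keeps all encoding lengths polynomial. The lowered threshold $\theta$ has a finite rational distribution. So do all other random choices, and they can be sampled in expected polynomial time. □

## 4 Lower Bound for the k-PUFLPWP

Let $G$ be a 5-regular graph and $r\ge1$. Consider the following two-prover game. Choose a uniform $r$-tuple $P$ of edges. Choose a uniform endpoint of each, obtaining an $r$-tuple $X$ of vertices, which we call *incident* with $P$.

The first prover sees $P$. For each coordinate, it assigns two distinct labels from $\{1,2,3\}$ to the ends of that edge, so it has $6^r$ possible answers. The second prover sees $X$ and answers with an element of $\{1,2,3\}^r$. They win if the restriction $a|_X$ of the first answer $a$ equals the second answer.

The next lemma follows from the gap hardness of 3-coloring 5-regular graphs and the parallel repetition theorem.

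**Lemma 8** ([20, 21]) *For every $\sigma>0$ there is an $r$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs on which the provers win with probability at most $\sigma$.*

**Theorem 3** *For every $\delta>0$ there is a $k_0$ such that, for each fixed $k\ge k_0$, it is NP-hard to approximate the $k$-PUFLPWP within $1+2/e-\delta$. This holds even when all opening costs are zero, and whether or not rejection is allowed.*

*Proof* Let $\eta>0$ be small. Choose $p\ge2$ with $(1-1/p)^p\ge1/e-\eta$, and then $Q$ with $(1-1/p)^Q\le\eta$. Take $r$ from Lemma 8 with $\sigma=\eta/(pQ)^2$. For $k\ge2\cdot6^r/\eta$, write $k=6^rq+q'$ with $0\le q'<6^r$.

*The instance.* For every edge tuple $P$ and every answer $a$ to it, create $q$ copies of a site $(P,a)$. Add $q'$ spare sites. Create a client $(X,P_1,\dots,P_p,g)$ for every vertex tuple $X$, all edge tuples $P_1,\dots,P_p$ incident with $X$, and every map $g:\{1,2,3\}^r\to[p]$.

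This client is at distance 1 from the copies of $(P,a)$ if $P=P_t$ and $g(a|_X)=t$ for some $t$. All other site–client distances are 3. Two distinct sites, or two distinct clients, are at distance 2. These distances form a metric, and the instance has polynomial size. Opening is free. All penalties are $3k$, so rejection never helps.

*Completeness.* Suppose that $G$ has a proper labeling $\psi$ by $\{1,2,3\}$. For an $r$-tuple $\pi$ of permutations of $\{1,2,3\}$, let $a^\pi_P$ be the answer that uses $\pi_h\circ\psi$ in coordinate $h$. For fixed $P$, the map $\pi\mapsto a^\pi_P$ is a bijection onto the answers.

Assign one product to each pair $(\pi,n)$ with $n\in[q]$, and supply it at the $n$th copy of $(P,a^\pi_P)$ for every $P$. These sets of sites are disjoint. For a given client, the restriction $a^\pi_{P_t}|_X$ is the same for all $t$. Taking $t$ to be its image under $g$ shows that the product is available at distance 1. Supply the other $q'$ products at the spare sites. Each client pays at most $k+2q'\le(1+\eta)k$.

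*Soundness.* Suppose that the provers win with probability at most $\sigma$. Fix a solution and a product $l$. Let $A_P$ be the set of answers $a$ such that some copy of $(P,a)$ supplies $l$, and let $\mu_l=\mathbb E_P|A_P|$. Each site supplies at most one product, so $\sum_l\mu_l\le6^rq\le k$.

Choose a uniform client. By regularity, each pair $(P_t,X)$ is distributed as in the game. Put $Y=\sum_t|A_{P_t}|$ and $B_t=\{a|_X:a\in A_{P_t}\}$. For $t\ne t'$,

$$\Pr[Y\le Q\text{ and }B_t\cap B_{t'}\ne\varnothing]\le Q^2\sigma.\tag{14}$$

To see this, let the first prover answer with a uniform element of $A_P$. Let the second prover sample a uniform $P'$ incident with $X$ and answer with the restriction of a uniform element of $A_{P'}$. A prover whose set is empty answers arbitrarily. This strategy wins with probability at least $Q^{-2}$ times the left side of (14).

If the sets $B_t$ are pairwise disjoint, then the probability over $g$ that product $l$ is not available at distance 1 equals $(1-1/p)^{\sum_t|B_t|}\ge(1-1/p)^Y$. If $Y>Q$, then $(1-1/p)^Y\le\eta$. By (14) and Jensen's inequality, the fraction of clients without product $l$ at distance 1 is therefore at least

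$$\mathbb E(1-1/p)^Y-2\eta\ge(1-1/p)^{p\mu_l}-2\eta.$$

By Jensen's inequality again, the average of this bound over $l$ is at least $1/e-3\eta$. A client pays at least $k$ plus twice the number of products not available at distance 1, whether or not it is rejected. So the average client pays at least $(1+2/e-6\eta)k$.

The gap $(1+2/e-6\eta)/(1+\eta)$ exceeds $1+2/e-\delta$ when $\eta$ is small enough. □

An algorithm with expected polynomial running time and an expected ratio below this gap would, by Markov's inequality and repetition, decide an NP-hard problem with bounded error. Theorems 2 and 3 therefore give the following.

**Corollary 1** *Let $\alpha_k$ be the infimum of the expected ratios of randomized algorithms that run in expected polynomial time for the $k$-PUFLPWP with product-independent opening costs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,*

$$\lim_{k\to\infty}\alpha_k=1+\frac2e.$$

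*The same limit holds for the problem without opening costs and penalties.*

## 5 Concluding Remarks

For product-independent opening costs, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the approximation threshold of the $k$-PUFLPWP converges to $1+2/e$.

The algorithm tolerates some dependence on the product when rejection is not allowed. In that case $z=0$, so site $i$ opens with probability at most $8y_i/7$. Suppose that the costs of the products at each site differ by a factor of at most $3/2$, and run Algorithm A with the cheapest cost at each site. The opening factor is then at most $12/7<\beta$, and the ratio of Theorem 2 still holds.

Two questions remain open. Our error term decreases slowly, and we do not know whether the ratio $1+2/e$ is attainable for every $k$. We also do not know whether it is attainable for arbitrary product-dependent costs, where the recolorings in Steps 4 and 5 are no longer free.
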